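# Inhibitory Stabilization of Random Linear-Threshold Brain Networks: A Linear Lower Bound on the Number of Interneurons and the Capacity of Selective Recruitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortical excitation is often unstable by itself, and attention keeps changing which neurons are active. One inhibitory circuit must therefore stabilize many subnetworks. Linear systems theory suggests that a single, well-tuned feedback channel should be enough. We prove that thresholds change the answer from one channel to a constant fraction of the network. Consider $n$ linear-threshold nodes with i.i.d. weights, either independent or reciprocal, that have finite fourth moment and a gain above the threshold of spectral instability. With high probability, every feedback that passes through at most $\alpha n$ continuous measurements leaves two equilibria for some constant input, even if it is nonlinear and tuned to the weights. Here $\alpha>0$ is a small constant. Conversely, $(1/2+o(1))n$ interneurons give global exponential stability for all constant inputs, provided their own inputs are nonnegative. For reciprocal weights, the number required jumps from at most one to order $n$ at a sharp gain. We also determine the largest $s$ such that $k$ interneurons can stabilize every subnetwork of at most $s$ nodes. For independent Gaussian weights of fixed variance and $1\le k\le n^{1/5}$, it is with high probability exactly $k$ when the weights are centered, and exactly $k+1$ when their mean is at least $3\sqrt{\log n}$ standard deviations.

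## I. Introduction

Many cortical circuits are *inhibition-stabilized*: their excitatory part would be unstable without feedback from inhibitory interneurons [2], [3]. The same circuits take part in selective attention, in which some populations are silenced and others are recruited. Each choice of active populations gives a different dynamical system, and the same interneurons must stabilize all of them. It is natural to ask how many interneurons this takes.

The framework of hierarchical selective recruitment of Nozari and Cortés [1] makes the question precise. They show that a linear-threshold network with weight matrix $W$ has a unique equilibrium for all inputs if and only if $I-W$ is a P-matrix. They also show that, under their inhibition schemes, the task-relevant subnetwork must be stable by itself. Two observations in [1, §V-C] motivate our work. First, random networks with cortical statistics lose stability quickly as they grow, which suggests that only $O(1)$ populations can be active together. Second, controllability suggests that very few feedback channels should suffice, yet a three-node example defeats this intuition.

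In this work, we keep the interneurons active and allow their weights to be chosen with full knowledge of the network. We determine the order of the number of interneurons that a large random network needs, and the size of the tasks that a given number can support.

### Literature Review

The spectra of random excitatory-inhibitory matrices are described in [4]. The work [5] tunes inhibitory weights numerically to stabilize a linearization, and [6] studies stabilization by inhibition in networks with supralinear activation. Sufficient conditions for global stability follow from diagonal stability [7], see also [8]. The conjecture of [1] that total Hurwitzness is sufficient was recently disproved in [9]. Preferred inhibitory fractions have been derived from classification performance [10], [11], which is a different requirement from stability.

In control theory, the closest problem is simultaneous stabilization, where the results of [12] concern generic finite families of plants. They do not apply to the $2^n$ subnetworks of one network, which share their parameters. To our knowledge, no lower bound of order $n$ was known for random networks when the inhibition can be tuned freely.

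Several ideas in our proofs are classical. The link between sign reversal and multiple equilibria comes from linear complementarity [13]. The Borsuk–Ulam theorem is used against continuous encoders in [14]. Ruling out all low-rank corrections by counting parameters is the idea behind matrix rigidity [15].

### Statement of Contributions

The contributions are twofold. First, we give a topological obstruction to low-dimensional feedback (Theorem IV.4). It applies to networks of bounded norm whose small subnetworks are weakly coupled and which have many approximate eigenvectors with a real eigenvalue above one. It implies that random networks above the threshold of spectral instability need order $n$ interneurons (Theorem IV.6).

Our second contribution concerns the size of the tasks that $k$ interneurons can support. For a fixed weight distribution with positive variance and finite fourth moment, this capacity has order $k$ as $k\to\infty$, however large the network is (Corollary V.2). For Gaussian weights and $k\le n^{1/5}$, it is $k$ or $k+1$, and we identify it in the centered and the excitatory regimes (Theorem V.3). The matching upper bounds use standard Lyapunov arguments, which we include to show that the lower bounds are tight.

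## II. Preliminaries

We fix notation and state the published results that we use.

### Notation

Inequalities between vectors or matrices are entrywise, $\|\cdot\|$ is the $2$-norm, and $\mathbf 1$ is the vector of ones. For an index set $S$, $v_S$ is the subvector and $A_S$ the principal submatrix on $S$. We write $[x]_0^m=\min\{\max\{x,0\},m\}$ and $[x]_+=\max\{x,0\}$. The entrywise median of three vectors is $\operatorname{med}(\cdot,\cdot,\cdot)$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

### Matrix Analysis and Topology

We write $A\in\mathcal P$ if all principal minors of $A$ are positive. Expanding in principal minors shows that

$$A\in\mathcal P,\quad D\ge0\text{ diagonal}\quad\Longrightarrow\quad\det(A+D)>0.\tag{1}$$

**Lemma II.1** ***(Borsuk–Ulam [16]).*** *If $r<N$, every odd continuous map from the unit sphere of an $N$-dimensional normed space to $\mathbb R^r$ has a zero.*

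**Lemma II.2** ***(Sign patterns [17, Thm 6.2.1]).*** *If $M\ge N\ge2$, then $M$ real polynomials of degree at most $\Delta$ in $N$ variables have at most $(50\Delta M/N)^N$ sign patterns.*

### Random Connectivity

**Assumption 1.** The matrix $X\in\mathbb R^{n\times n}$ has entries $\omega_{ij}/\sqrt n$. The $\omega_{ij}$ have a common law, independent of $n$, with mean zero, variance one and finite fourth moment. One of the following holds:

- *Independent case:* all the $\omega_{ij}$ are independent. We set $g_*=1$ and $\varrho=\sqrt2$.
- *Reciprocal case:* $\omega_{ij}=\omega_{ji}$, and the entries with $i\le j$ are independent. We set $g_*=1/2$ and $\varrho=2$.

In both cases, $g_*$ is the gain $g$ at which the limiting spectrum of $-I+gX$ reaches the imaginary axis.

**Lemma II.3** ***(Limiting spectra [18], [19, §4]).*** *Under Assumption 1, the following limits hold in probability.*

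1. *$\|X\|\to2$.*
2. *The eigenvalue distribution of $(X+X^T)/2$ tends to the semicircle law on $[-\varrho,\varrho]$, and its largest eigenvalue tends to $\varrho$.*
3. *In the independent case, for real $\lambda$, the singular value distribution of $X-\lambda I$ tends to a deterministic law $\nu_\lambda$. For $t>0$, the function $h(t)=\int t/(y^2+t^2)\,d\nu_\lambda(y)$ satisfies $\lambda^2+(h+t)^2=1+t/h$.*

## III. Problem Formulation

Consider $n$ principal nodes with rates $x$ and $k$ interneurons with rates $z$:

$$
\begin{aligned}
\tau\dot x&=-x+[Wx-Bz+d]_0^m,&\quad 0\le x(0)\le m,\\
\tau\dot z&=-z+[Cx-Gz+q]_+,&\quad z(0)\ge0.
\end{aligned}\tag{2}
$$

The matrix $W$ and the maximal rates $m\in(0,\infty]^n$ are given. The *circuit* $(B,C,G)$ consists of nonnegative matrices that we are free to design. If $W\ge0$, the network obeys Dale's law, but we allow any signs in $W$.

A *task* is a set $S\subseteq\{1,\dots,n\}$, possibly empty. Selective inhibition silences the principal nodes outside $S$, and we delete them from (2).

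**Definition III.1** ***(Recruitable task).*** A task $S$ is *recruitable* if the resulting network is globally exponentially stable (GES) relative to a unique equilibrium for all constant $d_S\in\mathbb R^{|S|}$ and $q\ge0$.

The restriction $q\ge0$ keeps the interneurons from being silenced externally. Without it, [1, Thm IV.1] would require $I-W_S\in\mathcal P$, and stabilization by inhibition would be excluded from the outset.

We address two problems:

1. find the least $k$, denoted $\kappa(W)$, for which some circuit makes the full set of nodes recruitable;
2. find the *capacity* $s_k(W)$, the largest $s\le n$ such that one circuit with $k$ interneurons makes every task with at most $s$ nodes recruitable.

Our lower bound for the first problem covers a much larger class of controllers. A *feedback of dimension $k$* consists of a continuous map $\psi:\mathbb R^n_{\ge0}\to\mathbb R^k$ and an arbitrary map $F:\mathbb R^k\to\mathbb R^n$. Its equilibria are the solutions of

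$$x=[Wx+F(\psi(x))+d]_0^m.\tag{3}$$

This includes the linear feedback of [1, Thm V.3] with $k$ channels.

It also includes (2), for any fixed $q$. Indeed, the map $z\mapsto[y-Gz+q]_+$ sends $\mathbb R^k_{\ge0}$ into a compact box, so it has a fixed point $z(y)$ by Brouwer's theorem. With $\psi(x)=Cx$ and $F(y)=-Bz(y)$, distinct solutions of (3) give distinct equilibria of (2). In the same way, (3) covers any dynamic controller driven by $\psi(x)$ that has an equilibrium for each constant value of $\psi$.

## IV. The Number of Interneurons Needed for Stability

We first give a sufficient condition, then derive the obstruction, and finally apply both to random networks.

### A. Stabilizing Circuits

**Proposition IV.1** ***(Sufficient condition).*** *Let $C_0\in\mathbb R^{k\times n}_{\ge0}$ and let $\mathcal T$ be a family of tasks. Assume that $v^TWv<\|v\|^2$ for every nonzero $v\in\ker C_0$ supported in a task of $\mathcal T$. Then there are $\beta,\gamma>0$ such that the circuit $(\beta C_0^T,(1+\gamma)C_0,\gamma I)$ makes every task of $\mathcal T$ recruitable, for every $m$.*

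The proof is in Appendix A. Rescaling the rates by a positive diagonal matrix $D$ changes $W$ into $D^{-1}WD$ and preserves the form of (2). We may therefore apply the proposition to any such rescaling of $W$.

One might expect that each unstable mode needs its own interneuron. The next example shows that this is false.

**Example IV.2** ***(All modes unstable, one interneuron).*** Let $W_{ij}=ga^{|i-j|}$, with $0<a<1$ and $g>(1+a)/(1-a)$. The symbol of this Toeplitz matrix is at least $g(1-a)/(1+a)$, so all $n$ eigenvalues exceed one.

However, $W=L+N$, where $L_{ij}=ga^{i-j}$ is positive of rank one and $N$ is strictly upper triangular. After a diagonal rescaling, $\|N\|<1$. Proposition IV.1, with $C_0$ a row of the rescaled $L$, gives $\kappa(W)\le1$. □

A lower bound must therefore use more than the spectrum.

### B. An Obstruction to Low-Dimensional Feedback

We call $v\neq0$ *self-sustained* for $W$ if $v_i(Wv)_i\ge v_i^2$ for all $i$. Such a vector produces two states that a stabilizing feedback must tell apart.

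**Lemma IV.3** ***(Indistinguishable equilibria).*** *Let $v$ be self-sustained for $W$, with $|v_i|\le m_i$ for all $i$. If $\psi([v]_+)=\psi([-v]_+)$, then for every $F$ there is a $d$ such that (3) has at least two solutions.*

*Proof.* Let $x^\pm=[\pm v]_+$ and $h=(I-W)v$, so that $v_ih_i\le0$. Since $x^+-x^-=v$, we can define

$$d_0=(I-W)x^+-[h]_+=(I-W)x^--[-h]_+.$$

Then $Wx^\pm+d_0=x^\pm-[\pm h]_+$. The vectors $x^\pm$ and $[\pm h]_+$ have disjoint supports, so $[Wx^\pm+d_0]_0^m=x^\pm$. Hence the distinct points $x^+$ and $x^-$ both solve (3) with $d=d_0-F(\psi(x^+))$. ∎

A real eigenvector with eigenvalue above one is self-sustained. A combination of eigenvectors with nearby eigenvalues is almost self-sustained, but it can fail at its small coordinates. Shrinking these coordinates changes the input to the others and may start a cascade. The next result shows that the cascade stops if small subnetworks are weakly coupled.

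**Theorem IV.4** ***(Obstruction to low-dimensional feedback).*** *Given $\lambda>1$, $R\ge1$ and $\delta\in(0,1)$, there are $\epsilon>0$ and $J\in\mathbb N$, independent of $n$, with the following property. Let $Y\in\mathbb R^{n\times n}$ satisfy:*

1. *$\|Y\|\le R$;*
2. *$\|Y_T\|\le1/2$ whenever $|T|\le\delta n$;*
3. *$Y-\lambda I$ has at least $N$ singular values that are at most $\epsilon$.*

*Let $W=\bar w\mathbf 1\mathbf 1^T+gY$, with $\bar w\in\mathbb R$ and $g\ge1$. If $(k+1)J<N$, then for every feedback of dimension $k$ there is a $d$ such that (3) has at least two solutions.*

*Proof.* Set

$$a=\frac1{4R+2},\qquad b=\max\Big\{1,\frac{R+1}{\lambda-1}\sqrt{\frac2\delta}\Big\},\qquad J=\Big\lceil\frac2\delta\Big\rceil.$$

Let $\rho_j=\frac12(a/b)^{j-1}$ for $j=1,\dots,J$, and let $\epsilon=\rho_J/5$. By condition 3, there is an $N$-dimensional subspace $V$ on which $\|(Y-\lambda I)\xi\|\le\epsilon\|\xi\|$. Define the continuous map

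$$\Phi(\xi,e)=\xi-\operatorname{med}\big(0,\xi,Y(\xi-e)\big).$$

It is odd in the pair $(\xi,e)$. If $e=\Phi(\xi,e)$, then $v=\xi-e$ equals $\operatorname{med}(0,\xi,Yv)$. Each $v_i$ then lies between $0$ and $(Yv)_i$, and also between $0$ and $\xi_i$. Thus

$$v_i(Yv)_i\ge v_i^2\quad\text{and}\quad|v_i|\le|\xi_i|\qquad\text{for all }i.\tag{4}$$

*Step 1: a scale that the correction cannot reach.* We claim that for each unit vector $\xi\in V$ there is an index $j$ for which

$$e=t\,\Phi(\xi,e),\qquad t\in[0,1],\qquad\|e\|=\rho_j\tag{5}$$

has no solution.

The bands $\{i: a\rho_j<\sqrt n|\xi_i|\le b\rho_j\}$ are disjoint, because $b\rho_{j+1}=a\rho_j$. One of them has at most $n/J\le\delta n/2$ elements. Fix its index $j$, write $\rho=\rho_j$, and suppose that (5) holds. Let

$$h=(Y-\lambda I)\xi-Ye.$$

Then $Y(\xi-e)=\lambda\xi+h$ and $\|h\|\le(R+1)\rho$.

The function $y\mapsto\operatorname{med}(0,\xi_i,y)$ is $1$-Lipschitz and takes values between $0$ and $\xi_i$. It equals $\xi_i$ whenever $|y-\lambda\xi_i|\le(\lambda-1)|\xi_i|$. Therefore

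$$|e_i|\le\min\{|\xi_i|,|h_i|\},\qquad e_i\ne0\ \Rightarrow\ |h_i|>(\lambda-1)|\xi_i|.\tag{6}$$

Let $T=\{i:e_i\ne0,\ \sqrt n|\xi_i|>a\rho\}$. By (6), $\|e_{T^c}\|\le a\rho$. Every element of $T$ outside the chosen band satisfies $|h_i|>(\lambda-1)b\rho/\sqrt n$. The number of such elements is at most

$$\frac{(R+1)^2}{(\lambda-1)^2b^2}\,n\le\frac{\delta n}2.$$

Hence $|T|\le\delta n$, and condition 2 gives

$$\|e_T\|\le\|h_T\|\le\epsilon+\tfrac12\|e_T\|+Ra\rho.$$

It follows that

$$\rho\le\|e_T\|+\|e_{T^c}\|\le2\epsilon+(2R+1)a\rho\le\tfrac9{10}\rho.$$

This contradiction proves the claim.

*Step 2: all scales at once.* The index $j$ need not depend continuously on $\xi$, so we carry one correction for each scale. Let $\theta=\min\{1,m_1,\dots,m_n\}$ and define the odd continuous map

$$\Psi(v)=\big(\psi([\theta v]_+)-\psi([-\theta v]_+),\ \mathbf 1^Tv\big)\in\mathbb R^{k+1}.$$

Let $\Pi_j$ be the radial projection onto the closed ball of radius $\rho_j$. Give $V\times(\mathbb R^n)^J$ the norm $\max\{\|\xi\|,\|e^1\|,\dots,\|e^J\|\}$, and consider

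$$(\xi,e^1,\dots,e^J)\longmapsto\big(e^j-\Pi_j\Phi(\xi,e^j),\ \Psi(\xi-e^j)\big)_{j=1}^J.$$

This map is odd and continuous. Its domain has dimension $N+nJ$, and its target has the smaller dimension $(k+1)J+nJ$. By Lemma II.1, it vanishes at a point of the unit sphere. There, $\|e^j\|\le\rho_j\le1/2$ for all $j$, so $\|\xi\|=1$.

Take the index $j$ that Step 1 gives for this $\xi$. If $\|\Phi(\xi,e^j)\|>\rho_j$, then $e^j$ would solve (5). Hence $e^j=\Phi(\xi,e^j)$. The vector $v=\xi-e^j$ therefore satisfies (4), $\|v\|\ge1/2$ and $\Psi(v)=0$.

Since $\mathbf 1^Tv=0$, we have $Wv=gYv$, so $\theta v$ is self-sustained for $W$. Lemma IV.3 applied to $\theta v$ completes the proof. ∎

Condition 2 is the stability test $\|W\|<1$ of [1], with a margin, imposed only on small subnetworks. Example IV.2 violates it.

### C. Random Networks

Random matrices satisfy the hypotheses of Theorem IV.4 by the following result, proved in Appendix A.

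**Lemma IV.5** ***(Small subnetworks and approximate eigenvectors).*** *Let Assumption 1 hold and let $\eta>0$.*

1. *There is $\delta\in(0,1)$ such that, w.h.p., $\|X_T\|\le\eta$ for all $|T|\le\delta n$.*
2. *For $0<\lambda_0<1/g_*$, there is $\alpha'>0$ such that, w.h.p., $X-\lambda_0I$ has at least $\alpha'n$ singular values below $\eta$.*

We can now state our first main result.

**Theorem IV.6** ***(Number of interneurons in random networks).*** *Let $W=\bar w\mathbf 1\mathbf 1^T+gX$, where $X$ satisfies Assumption 1. Each statement below holds w.h.p., simultaneously for all $\bar w\in\mathbb R$, all $m$ and all $g$ in the stated range.*

1. *[Lower bound] Fix $g_0>g_*$. There is $\alpha>0$, depending only on $g_0$ and the ensemble, such that the following holds for $g\ge g_0$. Every feedback of dimension $k\le\alpha n$ leaves at least two equilibria for some $d$. In particular, $\kappa(W)>\alpha n$.*
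2. *[Upper bound] Fix $\eta>0$. For $g>0$, $\kappa(W)\le(1/2+\eta)n$.*
3. *[Weak coupling] Fix $g_1<1/\varrho$. For $0<g\le g_1$, $\kappa(W)\le1$.*

*Proof.* For statement 1, choose $\lambda_0\in(1/g_0,1/g_*)$ and set $Y=g_0X$, $\lambda=g_0\lambda_0>1$ and $R=3g_0$. By Lemmas II.3 and IV.5, conditions 1 and 2 of Theorem IV.4 hold w.h.p. for some fixed $\delta$. These constants determine $\epsilon$ and $J$.

Lemma IV.5, with $\eta=\epsilon/g_0$, then gives condition 3 with $N\ge\alpha'n$. Take $\alpha=\alpha'/(2J)$ and apply Theorem IV.4 with $g/g_0$ in place of $g$. The event used depends only on $X$.

For statements 2 and 3, let $u_1,\dots,u_r$ be orthonormal eigenvectors of $g(X+X^T)/2$ for all its eigenvalues that are at least one. Let $C_0$ have the nonnegative rows $\mathbf 1^T$ and $(\mathbf 1+u_l)^T$, $l=1,\dots,r$. A nonzero $v\in\ker C_0$ is orthogonal to $\mathbf 1$ and to every $u_l$, so

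$$v^TWv=g\,v^TXv<\|v\|^2.$$

Proposition IV.1 gives $\kappa(W)\le r+1$. By Lemma II.3, $r\le(1/2+o(1))n$ for all $g>0$, and $r=0$ for $g\le g_1$. ∎

For reciprocal weights, $g_*=1/\varrho=1/2$. The number of interneurons needed therefore jumps from at most one to order $n$ at this gain.

**Remark IV.7** ***(Comparison with linear systems).*** For independent Gaussian weights and any fixed nonzero vector $b$, the pair $(W,b)$ is almost surely controllable. One linear feedback channel can thus stabilize the linear system with matrix $-I+W$. Theorem IV.6 shows that, for $g\ge g_0$, thresholds raise the requirement to order $n$. The bound uses only uniqueness of equilibria, so faster inhibition or larger gains cannot improve it. □

## V. The Capacity of Selective Recruitment

We now fix the number of interneurons and ask how large a task can be. We start with bounds that need no randomness.

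**Proposition V.1** ***(Guaranteed capacity).*** *For every $W$ and $1\le k\le n$, we have $s_k(W)\ge k$. If $k<n$ and all off-diagonal weights are positive, then $s_k(W)\ge k+1$.*

*Proof.* Let $(C_0)_{li}=t_i^{l-1}$ for $l=1,\dots,k$, where $t_i=t^i$ and $t>1$. Any $k$ columns of $C_0$ are independent, so no nonzero kernel vector is supported on $k$ nodes. Proposition IV.1 gives the first claim.

For the second, rescale $W_{ij}$ to $\eta^{j-i}W_{ij}$. For large $\eta$, the rescaled weights satisfy

$$W_{ij}+W_{ji}>W_{ii}+W_{jj}\qquad\text{for all }i\ne j.$$

On a task $S$ with $k+1$ nodes, the kernel of $C_0$ is spanned by the divided-difference vector $v_i=\prod_{j\in S\setminus\{i\}}(t_i-t_j)^{-1}$. As $t\to\infty$, the direction of $v$ tends to the difference of the coordinate vectors of the two smallest elements of $S$. Hence $v^TWv<0$ for all such $S$ once $t$ is large, and Proposition IV.1 applies. ∎

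**Corollary V.2** ***(Capacity is proportional to the number of interneurons).*** *Let the entries of $W$ be i.i.d. with a fixed law of positive variance and finite fourth moment. There is $\alpha>0$ such that*

$$k\le s_k(W)\le k/\alpha$$

*with probability tending to one as $k\to\infty$, uniformly in $n\ge k$.*

*Proof.* The lower bound is Proposition V.1. Take $\alpha$ from Theorem IV.6 with $g_0=2$, and let $s=\lceil k/\alpha\rceil$. If $n<s$, the upper bound is trivial. Otherwise, the first $s$ nodes form a network as in Theorem IV.6 with $g=\varsigma\sqrt s$, where $\varsigma$ is the standard deviation of the weights. With probability tending to one, no circuit with $k\le\alpha s$ interneurons makes this task recruitable. ∎

The corollary covers log-normal excitatory weights with a fixed connection probability, as used in [1]. For Gaussian weights, we can determine the capacity exactly.

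**Theorem V.3** ***(Exact capacity).*** *Let the entries of $W$ be independent Gaussians with mean $\bar w=\bar w(n)$ and fixed standard deviation $\varsigma>0$. Let $1\le k=k(n)\le n^{1/5}$. Then, w.h.p.:*

1. *$s_k(W)\in\{k,k+1\}$;*
2. *if $\bar w=0$, then $s_k(W)=k$;*
3. *if $\bar w\ge3\varsigma\sqrt{\log n}$, then all weights are positive and $s_k(W)=k+1$.*

The proof rests on two lemmas. The first reduces a circuit to a low-rank matrix.

**Lemma V.4** ***(Necessary condition).*** *If $s_k(W)\ge s$, there is a matrix $L$ of rank at most $k$ such that all principal minors of $I-W+L$ of order at most $s$ are positive.*

*Proof.* Take a circuit that achieves the capacity and a task $S$ with $|S|\le s$. Write $B^S$ for the rows of $B$ in $S$, and $C^S$ for the columns of $C$ in $S$. Choose $0<x_S<m_S$ and $z=t\mathbf 1$, with $t>0$ so large that $q=(I+G)z-C^Sx_S\ge0$. Set $d_S=(I-W_S)x_S+B^Sz$.

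This point is an equilibrium, and near it no threshold is active. Its Jacobian must be Hurwitz, so

$$\det\begin{bmatrix}I-W_S&B^S\\-C^S&I+G\end{bmatrix}>0.$$

The empty task gives $\det(I+G)>0$. Taking Schur complements proves the claim with $L=B(I+G)^{-1}C$. ∎

The second lemma rules out all low-rank corrections at once, including those chosen after the weights are known.

**Lemma V.5** ***(No low-rank repair).*** *Let $\Gamma\in\mathbb R^{n\times n}$ have independent standard Gaussian entries. Fix $\varsigma>0$ and let $2\le s=s(n)\le3n^{1/5}$. W.h.p., for every $L$ of rank less than $s$, the matrix $A=I-\varsigma\Gamma+L$ has a nonpositive principal minor of order at most $s$.*

*Proof.* *Step 1: many independent tasks.* Let $\zeta$ be a standard Gaussian, and define $t$ by $\Pr(\zeta>t)=1/(4s)$. Call node $i$ *selected* if $\varsigma\Gamma_{ii}\ge1+\varsigma t$.

By the Gaussian tail estimates, the probability of selection is $s^{-1-o(1)}$ as $s\to\infty$. It is therefore at least $cs^{-3/2}$ for all $s\ge2$, where $c=c(\varsigma)>0$. Thus, w.h.p., at least a constant times $n^{0.7}$ nodes are selected. We condition on such a diagonal.

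Choose a prime $\ell\in[n^{0.45},2n^{0.45}]$. For large $n$, we have $\ell\ge2s^2$, and there are at least $s\ell$ selected nodes. Label $s\ell$ of them by $\{1,\dots,s\}\times\mathbb Z_\ell$. Consider the $\ell^2$ *lines*

$$S=\{(i,a+bi):1\le i\le s\},\qquad a,b\in\mathbb Z_\ell.$$

Two lines share at most one node, so they share no off-diagonal entry of $\Gamma$.

For each line, form $\Gamma^S$ from $\Gamma_S$ by replacing its diagonal with fresh standard Gaussians. The $\Gamma^S$ are independent standard Gaussian matrices. Define

$$f_S(L)=\det(L_S-\varsigma\Gamma^S).$$

*Step 2: positive minors force two thirds of the signs.* Call a line *good* if all its fresh diagonal entries are at most $t$. Lines are good independently, each with probability at least $3/4$. W.h.p., at least $2/3$ of them are good.

On a good line, $L_S-\varsigma\Gamma^S=A_S+D$, where $D$ is diagonal and

$$D_{ii}=\varsigma\Gamma_{ii}-1-\varsigma\Gamma^S_{ii}\ge0.$$

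Suppose all principal minors of $A$ of order at most $s$ are positive. Then (1) gives $f_S(L)>0$ on every good line, and hence on at least $2/3$ of all lines.

*Step 3: a fixed $L$ obtains at most half in expectation.* Since $L_S$ has order $s$ and rank less than $s$, it has a unit kernel vector $v$. The reflection $Q=I-2vv^T$ satisfies $L_SQ=L_S$ and $\det Q=-1$. Therefore

$$\det(L_S-\varsigma\Gamma^SQ)=-f_S(L).$$

The matrices $\Gamma^SQ$ and $\Gamma^S$ have the same law, so $\Pr(f_S(L)>0)\le1/2$.

*Step 4: tuning $L$ gains little.* On the labeled nodes, write $L$ as the product of an $s\ell\times(s-1)$ matrix and an $(s-1)\times s\ell$ matrix. The $f_S$ are then $\ell^2$ polynomials of degree at most $2s$ in $2s(s-1)\ell\le\ell^2$ variables. By Lemma II.2, their number of sign patterns is at most a deterministic $\mathcal N$ with $\log\mathcal N=O(s^2\ell\log n)$.

Symmetrization and the maximal inequality for finitely many Rademacher sums [20] now give

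$$
\mathbb E\sup_L\frac1{\ell^2}\sum_S\Big(\mathbb I_{\{f_S(L)>0\}}-\Pr(f_S(L)>0)\Big)\le2\sqrt{\frac{2\log\mathcal N}{\ell^2}}=O\Big(\sqrt{\frac{s^2\log n}{\ell}}\Big).
$$

The right side tends to zero. The supremum is a function of $\ell^2$ independent matrices, and changing one of them changes it by at most $\ell^{-2}$. By the bounded differences inequality [20], it is smaller than $1/6$ w.h.p.

Together with Step 3, this shows that no $L$ of rank less than $s$ makes $2/3$ of the $f_S(L)$ positive. Step 2 completes the proof. ∎

*Proof of Theorem V.3.* Write $W=\bar w\mathbf 1\mathbf 1^T+\varsigma\Gamma$. If $s_k(W)\ge k+2$, Lemma V.4 gives a matrix $L$ of rank at most $k$. Then $L-\bar w\mathbf 1\mathbf 1^T$ has rank at most $k+1$, which contradicts Lemma V.5 with $s=k+2$. If $\bar w=0$, the same argument with $s=k+1$ gives $s_k(W)\le k$.

If $\bar w\ge3\varsigma\sqrt{\log n}$, the probability that some weight is nonpositive is at most $n^2n^{-9/2}$. Proposition V.1 supplies the lower bounds in all three statements. ∎

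**Remark V.6** ***(Implications for the size of the active subnetwork).*** With active interneurons, the number of populations that can be recruited together need not be $O(1)$. In the setting of Corollary V.2, it grows in proportion to the number of interneurons. In the setting of Theorem V.3, tailoring the circuit to the weights gains at most one node over the guarantee $s_k(W)\ge k$, which holds for every network. □

## VI. Conclusions

We have shown that a random linear-threshold network above the threshold of spectral instability needs order $n$ interneurons to be stable for all inputs. The obstruction is topological, and it also applies to nonlinear feedback through continuous measurements. For Gaussian networks and $k\le n^{1/5}$, we have determined the capacity of $k$ interneurons to within one node, and exactly in the centered and excitatory regimes.

Several limitations remain. The constant $\alpha$ given by our proof is extremely small, so Theorem IV.6 determines the order of the inhibitory fraction and does not predict its biological value. For independent weights, the gains between $1/\sqrt2$ and $1$ are not covered. The stabilizing circuits may use very large weights. Among the directions for future research, we highlight the limit of $\kappa(W)/n$, networks whose connection probability tends to zero, and the exact capacity for non-Gaussian weights.

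## Appendix A: Additional Lemmas and Proofs

*Proof of Proposition IV.1.* There are finitely many tasks. It suffices to treat one of them, and to show that every large $\beta$ works with every large $\gamma$. We restrict all quantities to this task, set $\tau=1$, and write $\phi=[\,\cdot\,]_0^m$ and $B=\beta C_0^T$.

By Finsler's lemma, for large $\beta$ the matrix $U=W-BC_0$ satisfies $v^TUv\le(1-\mu)\|v\|^2$ for all $v$ and some $\mu>0$. Define

$$\bar q=\frac q{1+\gamma},\qquad e=z-C_0x-\bar q,\qquad y=Ux+d-B\bar q.$$

The dynamics become

$$\dot x=-x+\phi(y-Be),\qquad\dot z=\max\{-z,-(1+\gamma)e\}.$$

The equation $x=\phi(Ux+d-B\bar q)$ is a strongly monotone variational inequality on a box, so it has a unique solution $x^*$. Let $y^*$ be the corresponding value of $y$, and set

$$\tilde x=x-x^*,\qquad f=\phi(y)-x^*,\qquad\Delta=\phi(y-Be)-\phi(y).$$

Then $\dot{\tilde x}=-\tilde x+f+\Delta$, $\|\Delta\|\le\|B\|\|e\|$ and $f^T(y-y^*)\ge\|f\|^2$.

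Following [7], let

$$H=\sum_i\int_{y_i^*}^{y_i}(\phi_i(r)-x_i^*)\,dr,\qquad0\le H\le\tfrac12\|U\tilde x\|^2.$$

Since $\dot y=-(y-y^*)+U(f+\Delta)$, we obtain

$$\dot H\le-\frac\mu2\|f\|^2+\frac{\|U\|^2}{2\mu}\|\Delta\|^2,\qquad\frac d{dt}\|\tilde x\|^2\le-\|\tilde x\|^2+2\|f\|^2+2\|\Delta\|^2.$$

Let $V=\|\tilde x\|^2+4H/\mu$. There are constants $c_1,c_2\ge1$, independent of $\gamma,d,q,m$, such that

$$\dot V\le-\|\tilde x\|^2+c_1\|e\|^2,\qquad\|C_0\dot x\|^2\le c_2(\|\tilde x\|^2+\|e\|^2).$$

Now consider interneuron $l$. If $z_l\ge(1+\gamma)e_l$, then

$$e_l\dot e_l=-(1+\gamma)e_l^2-e_l(C_0\dot x)_l\le-e_l^2+\frac{(C_0\dot x)_l^2}{4\gamma}.$$

Otherwise $e_l>0$, because $z_l\ge0$. Since $x+\dot x\ge0$, $C_0\ge0$ and $\bar q\ge0$, we then have

$$\dot e_l=-e_l-\bar q_l-\big(C_0(x+\dot x)\big)_l\le-e_l.$$

Summing over $l$ gives $\frac d{dt}\|e\|^2\le-2\|e\|^2+\|C_0\dot x\|^2/(2\gamma)$. For $\gamma\ge c_1c_2$, it follows that

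$$\frac d{dt}\big(V+c_1\|e\|^2\big)\le-\tfrac12\big(\|\tilde x\|^2+\|e\|^2\big).$$

The function on the left is bounded above and below by positive multiples of $\|\tilde x\|^2+\|e\|^2$. Hence the network is GES relative to $(x^*,C_0x^*+\bar q)$. ∎

*Proof of Lemma IV.5.* For statement 1, truncate and recenter the entries to write $X=X'+X''$. Here $\sqrt nX'$ has bounded centered entries, and $\sqrt nX''$ has centered entries with standard deviation at most $\eta/6$. By Lemma II.3, $\|X''\|\le\eta/2$ w.h.p.

For fixed unit vectors $u$ and $v$, Hoeffding's inequality gives $\Pr(|u^TX'v|>\eta/4)\le2e^{-cn}$, where $c>0$ depends only on $\eta$ and the truncation level. The unit sphere of $\mathbb R^{|T|}$ has a $1/4$-net with at most $9^{|T|}$ points. The norm $\|X'_T\|$ is at most twice the maximum of $|u^TX'_Tv|$ over this net.

For $\delta\le1/2$, the probability that $\|X'_T\|>\eta/2$ for some $|T|\le\delta n$ is therefore at most

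$$2\,(e/\delta)^{\delta n}\,81^{\delta n}\,e^{-cn}.$$

This tends to zero when $\delta$ is small enough.

For statement 2, the reciprocal case follows from the semicircle law, because $\lambda_0\in(0,2)$. In the independent case, suppose that $\nu_{\lambda_0}([0,\eta))=0$. Then $h(t)\le t/\eta^2\to0$ as $t\to0$. But Lemma II.3 gives $(h+t)^2>1-\lambda_0^2>0$ for all $t>0$, a contradiction. Thus $\nu_{\lambda_0}([0,\eta))>0$, and weak convergence proves the statement with $\alpha'$ equal to half this mass. ∎

## References

[1] E. Nozari and J. Cortés, "Hierarchical selective recruitment in linear-threshold brain networks, Part I: Single-layer dynamics and selective inhibition," *IEEE Trans. Autom. Control*, vol. 66, no. 3, pp. 949–964, 2021.

[2] M. V. Tsodyks, W. E. Skaggs, T. J. Sejnowski, and B. L. McNaughton, "Paradoxical effects of external modulation of inhibitory interneurons," *J. Neurosci.*, vol. 17, 1997.

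[3] A. Sanzeni, B. Akitake, H. C. Goldbach, C. E. Leedy, N. Brunel, and M. H. Histed, "Inhibition stabilization is a widespread property of cortical networks," *eLife*, vol. 9, 2020.

[4] K. Rajan and L. F. Abbott, "Eigenvalue spectra of random matrices for neural networks," *Phys. Rev. Lett.*, vol. 97, 2006.

[5] G. Hennequin, T. P. Vogels, and W. Gerstner, "Optimal control of transient dynamics in balanced networks supports generation of complex movements," *Neuron*, vol. 82, 2014.

[6] Y. Ahmadian, D. B. Rubin, and K. D. Miller, "Analysis of the stabilized supralinear network," *Neural Comput.*, vol. 25, 2013.

[7] M. Forti and A. Tesi, "New conditions for global stability of neural networks with application to linear and quadratic programming problems," *IEEE Trans. Circuits Syst. I*, vol. 42, 1995.

[8] S. Betteti, W. Retnaraj, A. Davydov, J. Cortés, and F. Bullo, "Competition, stability, and functionality in excitatory-inhibitory neural circuits," arXiv:2512.05252.

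[9] Ş. Sabău, "A counterexample to a conjecture on the global exponential stability of linear-threshold networks," arXiv:2612.10134.

[10] R. Rubin, L. F. Abbott, and H. Sompolinsky, "Balanced excitation and inhibition are required for high-capacity, noise-robust neuronal selectivity," arXiv:1705.01502.

[11] "Optimal excitatory fractions in bio-inspired neural network models respecting Dale's principle," arXiv:2612.45202.

[12] B. K. Ghosh and C. I. Byrnes, "Simultaneous stabilization and simultaneous pole-placement by nonswitching dynamic compensation," *IEEE Trans. Autom. Control*, vol. 28, 1983.

[13] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

[14] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[15] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," in *Mathematical Foundations of Computer Science*, 1977.

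[16] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[17] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[18] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[19] C. Bordenave and D. Chafaï, "Around the circular law," *Probab. Surveys*, vol. 9, 2012.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
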